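\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\JO}{J_{\mathrm{OSR}}}
\newcommand{\JN}{J_{\mathrm{NSR}}}
\newcommand{\JA}{J_{\mathrm{AR}}}
\newcommand{\JE}{J_{\mathrm{eq}}}

\begin{document}

\title{\LARGE Signaling Through Timestamps in Decentralized F-RANs:\\
The Largest Gain from Adaptive Requesting with $N$ Identical
Oblivious Radio Heads Is $\Theta(\sqrt N/\ln N)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the fog radio access network (F-RAN) of Chen, Li and Yang, content users (CUs) obtain updates from content providers (CPs) through $N$ enhanced remote radio heads (eRRHs). Their policies use stationary random requests. We ask how much the age of information (AoI) can fall if each CU may use its whole history, while the eRRHs remain oblivious and share one vector of command rates. We first determine, up to absolute constants and for all sizes and budgets, the best AoI in both of their policy classes. We show that if all CPs are commanded at the same rate, no decentralized requesting policy improves on it by more than a constant factor. Unequal rates can do much better, although the CPs are identical. The eRRHs favor a subset of the CPs, and the CUs use the timestamps of those CPs as an erasure channel to tell each other where fresh content is cached. We prove an information-theoretic lower bound for every requesting policy and every common rate vector. Our construction matches it up to an absolute constant whenever the product of the request and command budgets is at least one. Consequently, the largest gain over either stationary class, among networks with $N$ eRRHs, is $\Theta(\sqrt N/\ln N)$. These are scaling results, and the constant in the construction is large.
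\end{abstract}

\section{Introduction}

Fog radio access networks (F-RANs) keep copies of content close to the users. When the content changes quickly, copies at different access points have different ages. A user with few requests to spend must then locate a recent copy without seeing the caches.

Chen, Li and Yang \cite{CLY} model this problem with content users (CUs), enhanced remote radio heads (eRRHs) and content providers (CPs). An eRRH answers a request from its cache or, with some probability, commands the CP to send a new packet. Freshness is measured by the {\it age of information (AoI)} \cite{KYG}. Two policy classes are studied in \cite{CLY}, according to whether the eRRHs use history. In both, the CUs draw their requests from a fixed distribution. For oblivious eRRHs, \cite{CLY} concludes that all CPs should be commanded at the same rate.

This paper keeps the oblivious eRRHs of \cite{CLY} and lets the CUs use history in any way. We ask how far the AoI can then fall, and whether equal command rates remain a good choice. There are three difficulties.
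\begin{itemize}
\item[(i)] Requests change the caches. The CUs therefore control what other CUs observe, and a lower bound cannot treat the caches as independent.
\item[(ii)] Knowledge is scattered. A new copy is known only to the CUs that triggered it, and requests carry no messages.
\item[(iii)] Coordination is not free. It uses the same request and command budgets as the content itself.
\end{itemize}

\subsection{Related Work}

\subsubsection{AoI in Cache Updating Systems}
Update rates are optimized for one cache in \cite{YCYW}, for caches in series in \cite{BU}, and for parallel caches in \cite{KBU}. In these models, a user's request does not cause a cache to be refreshed, so users cannot inform one another through their requests.

\subsubsection{Adaptive Policies for AoI}
In single-hop scheduling, a universal lower bound can certify that a stationary randomized policy is within a constant factor of optimal \cite{KM}. Adaptive polling of sensors whose ages are hidden is studied in \cite{SCLC}. There, a single agent polls sensors that evolve independently of its actions.

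\subsubsection{Communication Through Actions}
The use of actions as signals goes back at least to Witsenhausen \cite{Wit}. Players in multiplayer bandits can communicate through deliberate collisions \cite{BP}. Timing channels are analyzed in \cite{AV}, and \cite{BOYUY} encodes an independent message in the timing of status updates, at a cost in AoI. Web caches exchange explicit directories of their contents \cite{FCAB}. Our construction borrows from these ideas: it sends a directory over a timing channel. Here the message lowers the AoI, and no collisions are involved.

Besides \cite{CLY}, the closest work is that of Zhuang, Yang and Chen \cite{ZYC}, who also combine adaptive clients with fixed command probabilities. There are three differences. (i) Objective: \cite{ZYC} bounds the regret of a bandit algorithm for a myopic reward, whereas we bound the optimal AoI itself. (ii) Requests: we retain the request budget of \cite{CLY}, which \cite{ZYC} does not impose. (iii) Commands: the rates in \cite{ZYC} are given and may vary between access nodes, whereas ours are optimized and are common to all eRRHs, as in \cite{CLY}.

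\subsection{Contributions}

We first identify the optimal AoI in both classes of \cite{CLY}, up to absolute constants, for all network sizes and budgets (Theorem~\ref{thm:sr}). Both classes have the same order $\sigma$, defined in \eqref{eq:sigma}.

We then prove an inequality that limits how many recent packets a CU can find, however the other CUs try to help it (Lemma~\ref{lem:info}). With equal command rates, it shows that every decentralized requesting policy has AoI $\Omega(\sigma)$ (Theorem~\ref{thm:eq}).

Our main result concerns optimized command rates (Theorem~\ref{thm:main}). The AoI is always $\Omega(\tau^*)$, where $\tau^*$ is defined by the information balance \eqref{eq:star}. If the product of the two budgets is at least one, identical CUs with a common slot clock achieve $O(\tau^*)$. The largest resulting gain with $N$ eRRHs is $\Theta(\sqrt N/\ln N)$ (Theorem~\ref{thm:gain}). In one family of networks, the AoI falls from $\Theta(N^{3/2}/\ln N)$ to $\Theta(N)$. None of our proofs uses the optimality statements of \cite{CLY}.

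Section~\ref{sec:model} gives the model. Sections~\ref{sec:sr} and~\ref{sec:ar} treat stationary and adaptive requesting. Section~\ref{sec:ex} evaluates the bounds, and Section~\ref{sec:end} concludes. The longer proofs are in the appendices.

\section{System Model}\label{sec:model}

We use the collision-free model of \cite{CLY}, with $M$ CUs, $N$ eRRHs, $K$ CPs and slots $t=0,1,\dots$. Write $[K]=\{1,\dots,K\}$. Let $\beta_{mk}^{(n)}(t)\in\{0,1\}$ indicate that CU $m$ requests CP $k$ from eRRH $n$ in slot $t$. We then say that it requests the {\it pair} $(n,k)$. For all $m$ and $t$,
\begin{equation}\label{eq:B}
\sum_{n}\beta_{mk}^{(n)}(t)\le1\quad(k\in[K]),\qquad
\sum_{n,k}\E\big[\beta_{mk}^{(n)}(t)\big]\le B.
\end{equation}
Each pair has a command bit $\gamma_{nk}(t)$. The pair is {\it refreshed} in slot $t$ if some CU requests it and $\gamma_{nk}(t)=1$. Its cached packet is then replaced by one with timestamp $t$. Every CU that requested the pair receives the packet cached at the end of the slot, with its timestamp. A payload is determined by its CP and timestamp, and the content of the CPs is independent of the command bits.

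All eRRHs use one rate vector, which satisfies
\begin{equation}\label{eq:R}
1\ge r_1\ge\dots\ge r_K\ge0,\qquad \sum_k r_k\le R.
\end{equation}
We take $0<B,R\le K$ and denote the budgets {\it per CP} by
\[
b\triangleq B/K,\qquad r\triangleq R/K.
\]
(In \cite{CLY}, these two letters denote totals.)

\subsection{Age of Information}

All initial packets have timestamp $-1$, and a CU keeps the newest packet it has received from each CP. Its age $h_{mk}(t)$ is $t$ minus the timestamp it holds at the start of slot $t$. The age $g_{nk}(t)$ at an eRRH is defined in the same way. These ages obey the recursions in \cite{CLY}. The average AoI of the CUs is
\[
J_c=\limsup_{T\to\infty}\frac1{TMK}\sum_{t=1}^T\sum_{m,k}\E[h_{mk}(t)].
\]

\subsection{Policies}

Requests are {\it stationary} if they are independent across CUs and slots, and each CU requests $(n,k)$ with a fixed probability $b_k^{(n)}$, regardless of the past. In every class below, given the past, the command bits of a slot are independent of each other and of that slot's requests. The first two classes are those of \cite{CLY}.

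\begin{definition}
An {\it oblivious stationary randomized (OSR)} policy has stationary requests. Its command bits are independent, with $\Pr(\gamma_{nk}(t)=1)=r_k$.
\end{definition}

\begin{definition}
A {\it non-oblivious stationary randomized (NSR)} policy has stationary requests and a threshold $z$. In slot $t$, eRRH $n$ ranks the CPs by decreasing $g_{nk}(t)$, breaking ties without using the current requests. The CP of rank $j$ has command probability $r_j$. If all $K$ ages are at least $z$, every CP has command probability $\frac1K\sum_jr_j$ instead.
\end{definition}

\begin{definition}
An {\it adaptive requesting (AR)} policy has the command bits of an OSR policy. Subject to \eqref{eq:B}, each CU chooses its requests as any function of its identity, the slot number, the replies it received in earlier slots, and private or shared randomness independent of the command bits.
\end{definition}

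\subsection{Optimization Problems}

Let $\JO$, $\JN$ and $\JA$ be the infima of $J_c$ over the three classes, including the choice of the rate vector. Let $\JE$ be the infimum over AR policies with $r_1=\dots=r_K$. Our answers use the time scales
\begin{equation}\label{eq:sigma}
\tau_0\triangleq\max\Big\{\frac1b,\frac1{Nr},\frac1{Mbr}\Big\},\qquad
\sigma\triangleq\max\Big\{\tau_0,\frac1{\sqrt{br}}\Big\},
\end{equation}
and
\begin{equation}\label{eq:star}
\tau^*\triangleq\min\{\tau\ge\tau_0: I(\tau)\ge H(\tau)\},
\end{equation}
where
\[
I(\tau)\triangleq b\tau\ln\Big(1+\frac{r\min\{\tau,N\}}b\Big),\qquad
H(\tau)\triangleq\ln\frac1{br\tau^2}.
\]
Since $I$ increases, $H$ decreases and $H(\sigma)\le0$, we have $1\le\tau_0\le\tau^*\le\sigma$.

\section{Order-Optimal OSR and NSR Policies}\label{sec:sr}

An NSR policy may give some CP a large command probability in every slot. The first lemma shows that the refreshes are still spread out. Let $f_{nk}$ be the expected number of refreshes of $(n,k)$ in the first $T$ slots, divided by $T$.

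\begin{lemma}\label{lem:freq}
For every OSR or NSR policy there is a set $\cK\subseteq[K]$ with $|\cK|\ge3K/4$ such that, as $T\to\infty$,
\[
f_{nk}\le4r+o(1)\quad(n\in[N],\,k\in\cK),\qquad
\sum_n\sum_{k\in\cK}f_{nk}\le10rMB+o(1).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:freq}.
\end{proof}

\begin{theorem}\label{thm:sr}
For all $M,N,K,B,R$, both $\JO$ and $\JN$ lie in $[\sigma/80,\,40\sigma]$. The upper bound holds for the policy with $r_k=r$ in which each CU requests each CP at rate $b$, split evenly over the first $\lceil1/(r\lceil\sigma\rceil)\rceil$ eRRHs.
\end{theorem}
\begin{proof}
The lower bound counts the refreshes that a CU later collects, using Lemma~\ref{lem:freq}. The upper bound is a second-moment estimate. See Appendix~\ref{app:sr}.
\end{proof}

The policy in Theorem~\ref{thm:sr} has the form recommended in \cite{CLY}. The term $1/\sqrt{br}$ is the cost of searching blindly. In $\tau$ slots, a CU tries about $b\tau$ caches per CP, and each has been refreshed in that time with probability at most $r\tau$.

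\section{Order-Optimal AR Policies}\label{sec:ar}

\subsection{An Information Inequality}

The blind-search estimate does not apply to AR policies. Given its earlier replies, a CU may be certain that a cache is fresh. We therefore bound its whole sequence of replies at once.

Fix a CU and a window of $\tau$ consecutive slots. Number the CU's requests in the window by slot, and by CP within a slot. Let request $i$ be for the pair $(n_i,k_i)$. Its {\it span} $A_i$ consists of the window slots after the CU's previous request for that pair, if any, up to and including the slot of request $i$. Put $a_i=|A_i|$. Request $i$ is a {\it hit} if the returned timestamp lies in $A_i$. Let $Z_k$ be the number of hits for CP $k$.

\begin{lemma}\label{lem:info}
For every AR policy and all $\lambda_1,\dots,\lambda_K>0$,
\begin{equation}\label{eq:info}
\sum_k\E[Z_k]\ln\lambda_k\le
\E\Big[\sum_i\ln\big(1+\lambda_{k_i}r_{k_i}a_i\big)\Big].
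\end{equation}
\end{lemma}
\begin{proof}
The other CUs can prevent a refresh, but cannot cause one when the command bit is zero. A given sequence of replies thus has probability at most the product of $r_{k_i}$ over its hits. Comparing with a reference distribution gives \eqref{eq:info}. This is an instance of the encoding method surveyed in \cite{MMR}. See Appendix~\ref{app:info}.
\end{proof}

\subsection{Equal Command Rates}

\begin{theorem}\label{thm:eq}
For all $M,N,K,B,R$,
\[
\max\Big\{\frac\sigma8,\ \frac23\sqrt{\frac2{e\,br}}-1\Big\}\le\JE\le40\sigma.
\]
Moreover, let $N\to\infty$ and $M/N\to\infty$ with $b,r$ fixed, and then let $r/b\to0$. In this iterated limit,
$\limsup \JO/\JE\le\frac34\sqrt{\pi e}<2.2$.
\end{theorem}
\begin{proof}
The main step takes $\lambda_k=e$ in Lemma~\ref{lem:info}. See Appendix~\ref{app:eq}.
\end{proof}

Thus, at equal command rates, no learning or coordination scheme at the CUs changes the order of the AoI.

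\subsection{Optimized Command Rates}

\begin{theorem}\label{thm:main}
(i) For all $M,N,K,B,R$, we have $\JA\ge\tau^*/32$.

(ii) If $BR\ge1$, then $\JA\le3\cdot10^4\,\tau^*$. This is achieved with at most two distinct command rates, by CUs that run the same program with independent private randomness.
\end{theorem}
\begin{proof}
For (i), we apply Lemma~\ref{lem:info} with a large $\lambda_k$ on the CPs of low rate and $\lambda_k=1$ on the rest; see Appendix~\ref{app:low}. For (ii), the eRRHs reserve up to half of their budget for $\lfloor B\rfloor$ CPs, called {\it beacons}. A CU that triggers a refresh encodes its approximate location. It writes each code symbol by requesting a beacon from a prescribed eRRH during a time block that represents the symbol. All CUs then read the beacon timestamps, decode the location and fetch the packet. See Appendix~\ref{app:up}.
\end{proof}

The construction explains the two sides of \eqref{eq:star}.
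\begin{itemize}
\item[(i)] A copy of age about $\tau$ sits at one of about $1/(r\tau)$ eRRHs, and a CU can afford to try $b\tau$ of them. It needs $H(\tau)$ nats to know which ones to try.
\item[(ii)] A beacon has rate about $r/b$, and the same cache can be read about once every $\min\{\tau,N\}$ slots. Up to a constant factor, $b\tau$ such readings supply $I(\tau)$ nats.
\end{itemize}

\subsection{The Largest Gain}

\begin{theorem}\label{thm:gain}
Let $J$ be any of $\JO$, $\JN$ and $\JE$.

(i) There is an absolute constant $C$ such that, for all $M,N,K,B,R$,
\[
\frac J{\JA}\le C\min\bigg\{\frac{N^{1/2}}{\ln(2N)},\
\frac{M^{1/4}}{\ln^{1/2}(2M)},\
\frac{(K/R)^{1/4}}{\ln^{3/4}(2K/R)}\bigg\}.
\]

(ii) For $N\ge3$, take $R=1$, $B=N$, $K=\lfloor N^2/\ln N\rfloor$ and $M=\lceil K^2/N^2\rceil$. Then $J=\Theta(N^{3/2}/\ln N)$ and $\JA=\Theta(N)$. This family attains all three bounds in (i) up to constants.
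\end{theorem}
\begin{proof}
(i) Put $\rho=\sigma/\tau^*$. Theorems~\ref{thm:sr}, \ref{thm:eq} and~\ref{thm:main}(i) give $J/\JA\le1280\rho$. Suppose $\rho>1$. Then $\sigma=1/\sqrt{br}$, so $2\ln\rho=H(\tau^*)\le I(\tau^*)$. From $\ln(1+y)\le\sqrt y$ we obtain
\[
2\rho\ln\rho\le\sqrt{\min\{\tau^*,N\}}.
\]
This gives the bound in $N$. It also gives $M\ge1/(br\tau^*)=\rho^2\tau^*\ge4\rho^4\ln^2\rho$, and hence the bound in $M$. Finally, $\ln(1+y)\le3y^{1/3}$ yields $2\ln\rho\le3\rho^{-4/3}r^{-1/3}$. Thus $8\rho^4\ln^3\rho\le27K/R$, which gives the last bound.

(ii) Here $b=N/K$ and $r=1/K$. Hence $\tau_0\le N$ and $\sigma=\Theta(K/\sqrt N)$, which gives the order of $J$. Also
\[
I(2N)=(2N^2/K)\ln2\ge\ln N\ge\ln\big(K^2/(4N^3)\big)=H(2N).
\]
So $\tau^*\le2N$, and $\JA=O(N)$ by Theorem~\ref{thm:main}(ii). Part (i) gives $\JA=\Omega(N)$.
\end{proof}

\begin{remark}
An unbounded gain needs both adaptive CUs and unequal command rates. Either one alone leaves the AoI at order $\sigma$, by Theorems~\ref{thm:sr} and~\ref{thm:eq}. Thus the equal-rate rule of \cite{CLY}, which was derived for stationary requests, can lose a factor of order $\sqrt N/\ln N$ once the CUs adapt.
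\end{remark}

\section{Scaling Examples}\label{sec:ex}

Let $R=1$, $M,N\ge K$ and $B=K^\alpha$, with $\alpha\in[0,1]$ fixed and $K\to\infty$. Then $\tau_0=K^{1-\alpha}$ and $\sigma=K^{1-\alpha/2}\le N$. The condition in \eqref{eq:star} becomes
\[
K^{\alpha-1}\tau\ln(1+\tau K^{-\alpha})\ge\ln(K^{2-\alpha}/\tau^2).
\]
Solving it gives the following orders, with constants depending on $\alpha$. They are evaluations of the theorems, not simulations.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
Request budget $K^\alpha$ & $\JO,\ \JN,\ \JE$ & $\JA$\\ \hline
$0\le\alpha<1/2$ & $K^{1-\alpha/2}$ & $K^{1-\alpha}$\\
$\alpha=1/2$ & $K^{3/4}$ & $\sqrt K\,\ln K/\ln\ln K$\\
$1/2<\alpha<1$ & $K^{1-\alpha/2}$ & $\sqrt{K\ln K}$\\
$\alpha=1$ & $\sqrt K$ & $\sqrt K$
\end{tabular}
\end{center}

For $\alpha<1/2$, the optimal AoI has order $K/B$, the time needed just to request every CP once. For $1/2<\alpha<1$, the information carried by timestamps is the bottleneck, and raising $\alpha$ does not change the order. Every $0<\alpha<1$ gives a polynomial gain.

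\section{Conclusions and Future Research}\label{sec:end}

We determined the order of the optimal AoI under adaptive requesting, for identical oblivious eRRHs and $BR\ge1$. With equal command rates, a stationary policy is already order-optimal. With unequal rates, the CUs can share cache locations through timestamps, and the largest gain is $\Theta(\sqrt N/\ln N)$.

Three questions remain. 1) Constants: we have not optimized them, and our bounds do not certify a gain in networks of moderate size. 2) Small budgets: for $BR<1$ the lower bound holds, but we have no matching construction in general. 3) Other eRRHs: the lower bound does not cover eRRHs with different rate vectors, or history-dependent eRRHs combined with adaptive CUs. In those models the location of a fresh copy can be predictable, for instance when each eRRH is dedicated to one CP.

\begin{thebibliography}{99}
\bibitem{CLY} X.~Chen, K.~Li, and K.~Yang, ``Timely requesting for time-critical content users in decentralized F-RANs,'' arXiv:2407.02930, 2024; accepted to {\it IEEE Trans. Netw.}, 2025.
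\bibitem{KYG} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in {\it Proc. IEEE INFOCOM}, 2012.
\bibitem{YCYW} R.~D. Yates, P.~Ciblat, A.~Yener, and M.~Wigger, ``Age-optimal constrained cache updating,'' in {\it Proc. IEEE ISIT}, 2017.
\bibitem{BU} M.~Bastopcu and S.~Ulukus, ``Information freshness in cache updating systems,'' {\it IEEE Trans. Wireless Commun.}, vol.~20, no.~3, 2021.
\bibitem{KBU} P.~Kaswan, M.~Bastopcu, and S.~Ulukus, ``Freshness based cache updating in parallel relay networks,'' arXiv:2105.05237, 2021.
\bibitem{KM} I.~Kadota and E.~Modiano, ``Minimizing the age of information in wireless networks with stochastic arrivals,'' arXiv:1905.07020, 2019.
\bibitem{SCLC} Y.~Shao, Q.~Cao, S.~C. Liew, and H.~Chen, ``Partially observable minimum-age scheduling: The greedy policy,'' arXiv:2009.13441, 2020.
\bibitem{Wit} H.~S. Witsenhausen, ``A counterexample in stochastic optimum control,'' {\it SIAM J. Control}, vol.~6, no.~1, 1968.
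\bibitem{BP} E.~Boursier and V.~Perchet, ``SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits,'' in {\it Proc. NeurIPS}, 2019.
\bibitem{AV} V.~Anantharam and S.~Verd\'u, ``Bits through queues,'' {\it IEEE Trans. Inf. Theory}, vol.~42, no.~1, 1996.
\bibitem{BOYUY} A.~Baknina, O.~Ozel, J.~Yang, S.~Ulukus, and A.~Yener, ``Sending information through status updates,'' arXiv:1801.04907, 2018.
\bibitem{FCAB} L.~Fan, P.~Cao, J.~Almeida, and A.~Z. Broder, ``Summary cache: A scalable wide-area web cache sharing protocol,'' {\it IEEE/ACM Trans. Netw.}, vol.~8, no.~3, 2000.
\bibitem{ZYC} Y.~Zhuang, K.~Yang, and X.~Chen, ``Adaptive requesting in decentralized edge networks via non-stationary bandits,'' arXiv:2601.08760, 2026.
\bibitem{MMR} P.~Morin, W.~Mulzer, and T.~Reddad, ``Encoding arguments,'' {\it ACM Comput. Surv.}, vol.~50, no.~3, 2017.
\end{thebibliography}

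\appendices

\section{Proof of Lemma~\ref{lem:freq}}\label{app:freq}

The pair $(n,k)$ is requested in a slot with probability $\zeta_{nk}=1-(1-b_k^{(n)})^M$, independently of the past. By \eqref{eq:B}, $\sum_{n,k}\zeta_{nk}\le MB$. For an OSR policy, $f_{nk}=r_k\zeta_{nk}$, and $\cK=\{k:r_k\le4r\}$ has the required properties. For an NSR policy we take $\cK=[K]$ and fix an eRRH $n$. Below, a frequency is an expected count over the first $T$ slots, divided by $T$.

\noindent{\bf Step 1.} We bound $f_{nk}$. Call a refresh {\it senior} if the CP has rank at most $K/2$ at that time. By \eqref{eq:R}, $r_j\le R/j$, and the rate used above the threshold is at most $r$. Hence the non-senior refreshes of CP $k$ have frequency at most $2r\zeta_{nk}$.

Suppose that CP $k$ has consecutive refreshes in slots $s'<s$, and that the second is senior. In slot $s$, at least $K/2$ CPs rank behind $k$. Their timestamps are at least $s'$, so each was refreshed in $[s',s)$. For fixed $k$, these intervals are disjoint. All refreshes at eRRH $n$ together have frequency at most $R$. Hence the senior refreshes of $k$ have frequency at most $2R/K+1/T$, and $f_{nk}\le4r+1/T$.

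\noindent{\bf Step 2.} We bound the sum. Let $\bar\zeta=\frac1K\sum_k\zeta_{nk}$. Call $k$ {\it hot} if $\zeta_{nk}>4\bar\zeta$, and {\it cold} otherwise. At most $K/4$ CPs are hot. Refreshes of cold CPs have total frequency at most $4\bar\zeta R$.

Each interval in Step 1 contains at least $K/4$ refreshes of cold CPs. So the senior refreshes of one hot CP have frequency at most $16\bar\zeta R/K+1/T$, and those of all hot CPs have frequency at most $4\bar\zeta R+o(1)$. Non-senior refreshes contribute at most $2\bar\zeta R$. Therefore
\[
\sum_kf_{nk}\le10\bar\zeta R+o(1)=10r\sum_k\zeta_{nk}+o(1).
\]
Summing over $n$ completes the proof.

\section{Proof of Theorem~\ref{thm:sr}}\label{app:sr}

For $0\le y\le1$ and integers $j\ge1$, we have $(1-y)^j\le1/(1+jy)$, that is,
\begin{equation}\label{eq:elem}
1-(1-y)^j\ge\frac{jy}{1+jy}.
\end{equation}

\noindent{\bf Step 1.} We prove the lower bound. Assume $J_c<\infty$ and put $\tau=\lfloor4J_c\rfloor$. Let $p_k$ be the average of $\Pr(h_{mk}(t)\le\tau)$ over $m\in[M]$ and $t\in[T]$. Since $\tau+1>4J_c$, Markov's inequality gives $\sum_kp_k\ge3K/4$ for large $T$. Thus $\sum_{k\in\cK}p_k\ge K/2$ for the set in Lemma~\ref{lem:freq}.

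For $t\ge\tau$, the event $h_{mk}(t)\le\tau$ requires a refresh of some pair $(n,k)$ in the last $\tau$ slots. CU $m$ must also request that pair, in the slot of the refresh or in one of the next $\tau-1$ slots. Given the refresh, a request in the same slot has probability $b_k^{(n)}/\zeta_{nk}\le1/M+b_k^{(n)}$, by \eqref{eq:elem}. A request in a given later slot has probability $b_k^{(n)}$. Consequently,
\[
p_k\le\tau\min\Big\{\sum_nb_k^{(n)},\ \sum_nf_{nk},\
\sum_nf_{nk}\Big(\frac1M+\tau b_k^{(n)}\Big)\Big\}+o(1).
\]
Sum over $\cK$, use Lemma~\ref{lem:freq} and $\sum_{n,k}f_{nk}\le NR$, and let $T\to\infty$:
\[
K/2\le\tau\min\{B,\ NR,\ 10rMB,\ 10rB+4rB\tau\}.
\]
The first three terms give $\tau\ge\tau_0/20$, and the last gives $28br\tau^2\ge1$. Hence $J_c\ge\tau/4\ge\sigma/80$.

\noindent{\bf Step 2.} We prove the upper bound. Put $D=\lceil\sigma\rceil$ and $n_0=\lceil1/(rD)\rceil\le N$. Take $r_k=r$ and $b_k^{(n)}=y\triangleq b/n_0$ for $n\le n_0$. This policy is both OSR and NSR. Let $\zeta=1-(1-y)^M$.

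Fix a CU, a CP and a window of $2D$ slots. Let $Y_n$ indicate that eRRH $n$ refreshes the CP in the first half, and that the CU requests it there in the second half. Put $Y=\sum_nY_n$. Then
\[
\mu\triangleq\E[Y]=n_0\big(1-(1-r\zeta)^D\big)\big(1-(1-y)^D\big).
\]
Applying \eqref{eq:elem} three times, and using $D\ge\sigma$ and $\frac1{rD}\le n_0\le1+\frac1{rD}$, we obtain
\[
\frac1\mu\le\Big(\frac1{n_0}+\frac1{n_0rD}+\frac1{MbrD}\Big)
\Big(1+\frac{n_0}{bD}\Big)\le9.
\]

In one slot, the events that two distinct eRRHs are requested have nonpositive covariance, since $(1-2y)^M\le(1-y)^{2M}$. The same holds for the requests of one CU. This property is preserved by complementing both events, and by intersecting with an independent pair of events that has the property. Thus $\E[Y_nY_{n'}]\le\E[Y_n]\E[Y_{n'}]$ for $n\ne n'$, and
\[
\Pr(Y>0)\ge\frac{\mu^2}{\E[Y^2]}\ge\frac\mu{1+\mu}\ge\frac1{10}.
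\]
Disjoint windows are independent, and $h_{mk}(t)\le t+1$. Hence $\Pr(h_{mk}(t)>2Dj)\le(9/10)^j$ for all $j\ge0$, and $J_c\le20D\le40\sigma$.

\section{Proof of Lemma~\ref{lem:info}}\label{app:info}

Condition on the content of the CPs, the randomness of all CUs, and all command bits before the window. This fixes the state of the network at the start of the window. The command bits in the window keep their independent Bernoulli laws.

Define the {\it outcome} of request $i$ as its returned timestamp if it is a hit, and as a symbol $*$ otherwise. In the second case, the reply is the packet that the pair held just before $A_i$. That packet is determined by the conditioning and the earlier outcomes. Hence the first $i-1$ outcomes determine whether there is a request $i$ and, if so, its slot, pair and span.

The complete outcome sequences $o$ of positive probability are therefore the leaves of a finite tree. At the node of request $i$, give the branch $*$ weight $1/(1+\lambda_{k_i}r_{k_i}a_i)$. Give each of the at most $a_i$ other branches weight $\lambda_{k_i}r_{k_i}/(1+\lambda_{k_i}r_{k_i}a_i)$. Let $Q(o)$ be the product of the weights along $o$. The weights at each node sum to at most one, so $\sum_oQ(o)\le1$.

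Let $P(o)$ be the conditional probability of $o$. A hit with timestamp $s$ requires $\gamma_{n_ik_i}(s)=1$. Spans for the same pair are disjoint, so the hits of a fixed sequence $o$ specify distinct command bits. Hence
\[
P(o)\le\prod_{i\text{ a hit}}r_{k_i},
\]
whatever the other CUs do during the window. By Jensen's inequality, $\sum_oP(o)\ln(Q(o)/P(o))\le\ln\sum_oQ(o)\le0$. Therefore
\[
0\le\sum_oP(o)\ln\frac{P(o)}{Q(o)}
\le\sum_oP(o)\Big[\sum_i\ln(1+\lambda_{k_i}r_{k_i}a_i)-\sum_kZ_k\ln\lambda_k\Big].
\]
Averaging over the conditioning proves \eqref{eq:info}.

\section{Proof of Theorem~\ref{thm:eq}}\label{app:eq}

\noindent{\bf Step 1.} We collect facts valid for every AR policy. Fix a CU $m$ and $t\ge\tau$, and use the window $\{t-\tau,\dots,t-1\}$. Put $p_k=\Pr(h_{mk}(t)\le\tau)$. The first reply for CP $k$ whose timestamp lies in the window is a hit, so $p_k\le\E[Z_k]$.

A request in the $j$th slot of the window has $a_i\le j$. Each CP is requested at most $\tau$ times, and the spans for one pair are disjoint. Thus
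\begin{equation}\label{eq:span}
\E\Big[\sum_ia_i\Big]\le\frac{B\tau(\tau+1)}2\le B\tau^2,\qquad
\sum_{i:k_i=k}a_i\le\tau\min\{\tau,N\}.
\end{equation}
The event $h_{mk}(t)\le\tau$ requires both a request by CU $m$ and a refresh of CP $k$ in the window. Each refresh needs a request by some CU and an independent command bit equal to one. So if $r_k\le r'$ on a set $\cK$, then
\begin{equation}\label{eq:count}
\sum_{k\in\cK}p_k\le\tau\min\{B,\ NR,\ r'MB\}.
\end{equation}
Finally, suppose $J_c<\infty$ and $\tau=\lfloor4J_c\rfloor$. Since $J_c<(\tau+1)/4$, there are $m$ and $t\ge\tau$ with $\frac1K\sum_k\E[h_{mk}(t)]\le(\tau+1)/4$. For this choice, Markov's inequality gives
\begin{equation}\label{eq:markov}
\sum_kp_k\ge3K/4.
\end{equation}

\noindent{\bf Step 2.} We bound $\JE$. Equal rates satisfy $r_k\le r$. Lemma~\ref{lem:info} with $\lambda_k=e$, together with \eqref{eq:span}, gives
\begin{equation}\label{eq:tail}
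\frac1K\sum_k\Pr(h_{mk}(t)\le\tau)\le\frac{e\,br\,\tau(\tau+1)}2
\qquad(t\ge\tau).
\end{equation}
For $\tau=\lfloor4J_c\rfloor$, \eqref{eq:count}--\eqref{eq:tail} give $\tau\ge3\tau_0/4$ and $e\,br\tau^2\ge3/4$. Hence $\tau\ge\sigma/2$ and $J_c\ge\sigma/8$. Summing the complements of the probabilities in \eqref{eq:tail} over $\tau\ge0$ also gives
\[
J_c\ge\sum_{j\ge1}\Big(1-\frac{e\,br\,j^2}2\Big)_+
\ge\int_0^\infty\Big(1-\frac{e\,br\,u^2}2\Big)_+du-1
=\frac23\sqrt{\frac2{e\,br}}-1.
\]
The upper bound $40\sigma$ follows from Theorem~\ref{thm:sr}, whose policy has equal rates.

\noindent{\bf Step 3.} We evaluate the limit. Take the OSR policy with $r_k=r$ and $b_k^{(n)}=b/N$. The probability $\Pr(h_{mk}(t)>\tau)$ is the same for all $t\ge\tau$, and $J_c$ is its sum over $\tau\ge0$. It is at most $(1-br)^\tau$ for all $M$ and $N$.

Let $N\to\infty$ and $M/N\to\infty$. With probability tending to one, the CU's requests for CP $k$ in a window of fixed length go to distinct eRRHs, and each of these pairs is requested in every slot of the window. By \eqref{eq:elem}, the tail probability tends to
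\[
\prod_{j=1}^\tau\big(1-b+b(1-r)^j\big)\le
\exp\Big(-\frac{br\tau^2}{2(1+r\tau)}\Big).
\]
By dominated convergence, with $\epsilon=\sqrt{r/b}$,
\[
\limsup\JO\le1+\frac1{\sqrt{br}}\int_0^\infty
\exp\Big(-\frac{u^2}{2(1+\epsilon u)}\Big)du.
\]
As $\epsilon\to0$, the integral tends to $\sqrt{\pi/2}$, and $br\le\epsilon^2\to0$. Dividing by the last lower bound in Step 2 gives $\frac34\sqrt{\pi e}$.

\section{Proof of Theorem~\ref{thm:main}(i)}\label{app:low}

Take an AR policy with $J_c<\infty$. Put $\tau=\lfloor4J_c\rfloor$, and choose $m$ and $t$ as in \eqref{eq:markov}. The set $\cK=\{k:r_k\le4r\}$ omits at most $K/4$ CPs, so
\begin{equation}\label{eq:half}
\sum_{k\in\cK}\E[Z_k]\ge\sum_{k\in\cK}p_k\ge K/2.
\end{equation}
By \eqref{eq:count}, $8\tau\ge\tau_0$.

\noindent{\bf Step 1.} We show that
\begin{equation}\label{eq:cap}
\E\Big[\sum_i\ln(1+r_{k_i}a_i)\Big]\le KI(\tau).
\end{equation}
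Let $x=r\min\{\tau,N\}/b$. By concavity, for all $y\ge0$,
\[
\ln(1+y)\le\Big(\ln(1+x)-\frac x{1+x}\Big)+\frac y{1+x},
\]
and the term in parentheses is nonnegative. The expected number of requests is at most $B\tau$. By \eqref{eq:span}, $\sum_ir_{k_i}a_i\le R\tau\min\{\tau,N\}=B\tau x$. Summing over $i$ bounds the left side of \eqref{eq:cap} by $B\tau\ln(1+x)=KI(\tau)$.

\noindent{\bf Step 2.} Put $\lambda=1/(8br\tau^2)$, and suppose first that $\lambda>1$. Apply Lemma~\ref{lem:info} with $\lambda_k=\lambda$ on $\cK$ and $\lambda_k=1$ elsewhere. By \eqref{eq:span}, requests for CPs in $\cK$ contribute at most $4\lambda rB\tau^2=K/2$ to the right side of \eqref{eq:info}. By \eqref{eq:cap}, the other requests contribute at most $KI(\tau)$. With \eqref{eq:half}, this gives
\[
\ln\lambda\le1+2I(\tau).
\]
The same inequality is trivial if $\lambda\le1$. Therefore
\[
H(8\tau)=\ln(\lambda/8)\le2I(\tau)\le I(8\tau).
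\]
Since $8\tau\ge\tau_0$, we conclude that $\tau^*\le8\tau\le32J_c$.

\section{Proof of Theorem~\ref{thm:main}(ii)}\label{app:up}

Write $\tau=\tau^*$. If $\tau\ge\sigma/2$, the policy of Theorem~\ref{thm:sr} has $J_c\le80\tau$. Assume $\tau<\sigma/2$. We construct a policy that repeats a frame with three phases: search, announcement and fetch.

\noindent{\bf Step 1.} We choose the parameters. Since $\tau\ge\tau_0$, we have $\sigma=1/\sqrt{br}$. It follows that
\[
b\tau\ge1,\qquad br\tau^2<\tfrac14,\qquad r/b<\tfrac14,\qquad
M\ge\frac1{br\tau}>4\tau.
\]
The assumption $BR\ge1$ now gives $B>2$ and $2\tau<\sigma=K/\sqrt{BR}\le K$. Define
\[
S=\lfloor B\rfloor,\qquad w=\min\{\lceil\tau\rceil,N\},\qquad
x=rw/b,\qquad \ell=H(\tau).
\]
Then $S\ge B/2$ and $w\le\min\{2\tau,M,N,K\}$. By \eqref{eq:star},
\begin{equation}\label{eq:bal}
b\tau\ln(1+x)\ge\ell>1,\qquad\text{and hence}\qquad b\tau\min\{x,1\}\ge1.
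\end{equation}

The beacons are CPs $1,\dots,S$. Set $r_k=r/2+r/(2b)$ for $k\le S$, and $r_k=r/2$ otherwise. These rates sum to $R/2+SR/(2B)\le R$, and $r/(2b)\le r_1\le1/4$.

Split all $K$ CPs, including the beacons, into $G=\lceil K/w\rceil\le2K/w$ {\it groups} of size at most $w$. Let $n_0=\lceil1/(r\tau)\rceil\le N$ and $c=\lceil b\tau\rceil$. Split the first $n_0$ eRRHs into $V$ {\it clusters} of size at most $c$, where
\begin{equation}\label{eq:V}
V=\lceil n_0/c\rceil=\lceil1/(r\tau c)\rceil\le1+e^\ell.
\end{equation}

\noindent{\bf Step 2.} The search phase lasts $T_1=\lceil2\tau\rceil$ slots. Independently for each slot and CP $k$, each CU sends a request with probability $u_k=1/(4MT_1r_k)$, to a uniformly chosen eRRH in $[n_0]$. Since $u_k\le1/(4Mr\tau)\le b/4$, this respects \eqref{eq:B}.

A {\it find} is a reply in this phase whose timestamp is the current slot. Let $X_k$ count the finds of CP $k$ over all CUs, so that $\E[X_k]=1/4$. Finds in different slots are independent. Two given CUs both make a find in a given slot with probability at most $u_k^2(r_k^2+r_k/n_0)$. Since $T_1r_kn_0\ge1$,
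\[
\E[X_k(X_k-1)]\le\frac1{16}\Big(1+\frac1{T_1r_kn_0}\Big)\le\frac18.
\]
Thus $\Pr(X_k=1)\ge\E[X_k]-\E[X_k(X_k-1)]\ge1/8$.

A CU becomes an {\it announcer} of CP $k$ if it made exactly one find among the CPs in the group of $k$, and that find was of $k$. Its message is the cluster in which the find occurred. Let $\mathcal E_k$ be the event that $X_k=1$ and the finder becomes an announcer of $k$. Searches for different CPs are independent, and a given CU finds a given CP with probability at most $1/(4M)$. Therefore
\begin{equation}\label{eq:E}
\Pr(\mathcal E_k)\ge\frac18\Big(1-\frac w{4M}\Big)\ge\frac3{32}.
\end{equation}
Given $\mathcal E_k$, the location of the find is uniform on $[n_0]$. So the law of the message does not depend on $k$.

\noindent{\bf Step 3.} We describe the announcement phase. Put
\[
q=\lceil1+x\rceil\ge2,\qquad d=\min\{w,\lfloor b/r\rfloor\},\qquad
L=\lceil100b\tau\rceil.
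\]
Then $qd\le(2+x)d\le3w$. Each cluster has a codeword in $[q]^L$, chosen in Step 4.

The phase has $\lceil GL/S\rceil$ rounds of $4w$ slots. The first $qd$ slots of a round form $q$ {\it blocks} of $d$ slots, and the last $w$ slots are used for reading. Assign to each combination of a group and a code position its own combination of a beacon and a round. In that round, the CUs act as follows.
\begin{itemize}
\item {\it Write.} An announcer of the $i$th CP of the group looks up the symbol $j$ at this position of its codeword. It requests the beacon from eRRH $i$ in every slot of block $j$.
\item {\it Read.} In the $i$th reading slot, every CU requests the beacon from eRRH $i$. If the timestamp lies in block $j$ of this round, the CU records symbol $j$ for the $i$th CP of the group. Otherwise it records an erasure.
\end{itemize}
A CU announces at most one CP per group. It therefore requests each beacon at most once per slot, and sends at most $S\le B$ requests per slot.

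On $\mathcal E_k$, CP $k$ has exactly one announcer. Consider a pair that carries one of its symbols. During the round, this pair is requested only in the announcer's block and in one reading slot. All CUs read it in that same slot, so they receive the same packet. The symbol is received if some command bit in the block equals one and the bit in the reading slot equals zero. Otherwise it is erased; it is never misread.

Different positions use different command bits, all independent of the search. Hence the symbols arrive independently, each with probability
\[
\eta=(1-r_1)\big(1-(1-r_1)^d\big).
\]
We have $r_1d\ge\frac14\min\{x,1\}$, so \eqref{eq:elem} gives $\eta\ge\frac3{20}\min\{x,1\}$. Also, $\min\{x,1\}\ln q\ge(\ln2)\ln(1+x)$. By \eqref{eq:bal},
\begin{equation}\label{eq:code}
L\eta\ge15,\qquad L\eta\ln q\ge10\ell.
\end{equation}

\noindent{\bf Step 4.} We choose the code by the usual random coding argument. A CU decodes a cluster if exactly one codeword agrees with all the symbols it received. Draw the $V$ codewords independently and uniformly from $[q]^L$, and condition on $\mathcal E_k$.

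By Chebyshev's inequality, fewer than $L\eta/2$ symbols arrive with probability at most $4/(L\eta)\le4/15$. Otherwise, by \eqref{eq:V} and \eqref{eq:code}, some wrong codeword agrees with them with probability at most
\[
(V-1)q^{-L\eta/2}\le e^{-4\ell}\le e^{-4}.
\]
The sum of these two bounds is below $1/3$. Hence some fixed code is decoded correctly with probability at least $2/3$, given $\mathcal E_k$. The message law and the channel are the same for every $k$, so one code serves all CPs.

\noindent{\bf Step 5.} In the fetch phase, the CUs process the CPs in batches of at most $S$, using $c$ slots per batch. For each CP that it decoded, a CU requests that CP from every eRRH in the decoded cluster, one per slot. This respects \eqref{eq:B}.

Say that the frame {\it succeeds} for $k$ if $\mathcal E_k$ occurs and decoding is correct. Every CU then obtains a packet of CP $k$ generated in this frame, because later refreshes can only make the cached packet newer. This also holds when $k$ is a beacon. By \eqref{eq:E} and Step 4, success has probability at least $1/16$. It depends only on the random choices and command bits of the frame, so successes in different frames are independent.

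Using $L\le101b\tau$ and $c\le2b\tau$, the frame length $F$ satisfies
\[
F=T_1+4w\Big\lceil\frac{GL}S\Big\rceil+c\Big\lceil\frac KS\Big\rceil
\le3\tau+\Big(8\tau+\frac{16L}b\Big)+8\tau\le1635\tau.
\]
If one of the last $j$ completed frames succeeded for $k$, then $h_{mk}(t)\le(j+1)F$. This bound also holds if fewer than $j$ frames have been completed. Thus $\Pr(h_{mk}(t)>(j+1)F)\le(15/16)^j$ for all $j\ge0$, and
\[
J_c\le17F\le3\cdot10^4\,\tau^*.
\]

\end{document}
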